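\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm,amssymb,stmaryrd}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jump}[1]{\llbracket#1\rrbracket}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Convergence of physics-informed neural networks for elliptic interface problems on arbitrary Lipschitz partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

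\begin{abstract}
The convergence theory of physics-informed neural networks (PINNs) for elliptic interface problems assumes a smooth interface and a piecewise $H^2$ solution. This excludes corners and points where several materials meet. In this paper, we remove both assumptions. We keep the strong-form residuals, use no derivatives of the data, and multiply the norm of the jump residual by a factor containing the flux of the network. We prove that minimizers of the resulting regularized empirical loss converge almost surely in the piecewise $H^1$ norm, for every Lipschitz partition in any dimension, every contrast, all square integrable sources and all jump data of finite energy. The convergence is algebraic for singular solutions on polyhedral partitions. In the smooth setting of Wu, Zhu, Tang and Lu, the same loss gives convergence in $H^2$ at the optimal rate $m^{-1/d}$ in the number of samples, whereas their analysis yields $m^{-1/(2d)}$. We also show that the loss has to be changed: at a cross point of contrast greater than $3+2\sqrt2$, the standard loss is unstable and its gradient-enhanced versions are inconsistent.
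\end{abstract}

\begin{keyword}
Elliptic interface problems; Lipschitz partitions; Singular solutions; Convergence analysis; Neural networks.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{raissi} approximate the solution of a partial differential equation (PDE) by a network whose residuals are small at finitely many sample points. They need neither a mesh nor test functions, which makes them attractive when the geometry is complicated.

Elliptic interface problems, which describe diffusion in a body made of several materials, are a natural application. The usual approach assigns one network to each material and penalizes the jump conditions \cite{xpinn,he}. In grain structures, layered media and electronic components, however, interfaces have corners, reach the outer boundary and cross each other. Near such a point the solution typically behaves like $r^\gamma$ with $0<\gamma<1$, and $\gamma$ can be arbitrarily small \cite{kellogg}. The solution is then not piecewise $H^2$. If $\gamma\le1/2$, its flux is not even square integrable on the interface.

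The convergence analysis of PINNs for interface problems was initiated by Wu, Zhu, Tang and Lu \cite{wu}, who built on the H\"older regularization of Shin, Darbon and Karniadakis \cite{shin}. They considered two materials separated by a smooth interface, with a Lipschitz source, $C^{2,1}$ jump and boundary data and a $C^{1,1}$ flux jump. Their loss contains tangential derivatives of the data up to second order. Assuming that there are networks with small empirical loss and uniformly bounded regularizers, they proved almost sure convergence of the minimizers in $H^2$ \cite[Theorem 4.1]{wu}. With $m$ interior samples in dimension $d$, their proof gives the rate $m^{-1/(2d)}$. More recently, Hu and Wu \cite{huwu} obtained a complete $L^2$ error estimate for randomized networks, for a $C^2$ interface and piecewise Barron solutions. Luo, Kang, Yue and Xu \cite{luo} proved an $L^2$ bound for several disjoint $C^{1,1}$ interfaces. For a single material, Bonito, DeVore, Petrova and Siegel \cite{bdps} obtained optimal $H^1$ rates on a cube by discretizing the $H^{1/2}$ boundary norm, and $H^2$ rates for smooth solutions were proved in \cite{ling,tepakbong}.

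These results on interface problems all rest on piecewise $H^2$ regularity. It is needed both to find networks with small loss and to bound the error by the loss. Singular solutions have been approached by leaving the strong form, through energies or dual norms \cite{ritz,choi}, or by building the singular functions into the architecture \cite{reconn}. We know of no convergence theorem for strong-form PINNs with ordinary smooth networks that covers cross points. There is a real obstruction. If the jump is penalized in $L^2$, a small loss need not imply a small error. If derivatives of the jump are penalized too, the loss need not become small at all.

We overcome this obstruction with a loss that is not quadratic. The term of Green's formula that causes the difficulty is the integral of the flux times the jump, and we put the product of their $L^2$ norms into the loss. The main point is that smooth functions can make this product and all residuals tend to zero together, even when their fluxes must blow up. Our contributions are the following.
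\begin{itemize}
\item We prove almost sure convergence in $H^1$ on every Lipschitz partition. No extra regularity of the solution, no derivatives of the data and no hypothesis on the existence of networks with small loss are needed. On polyhedral partitions we obtain an algebraic rate.
\item In the setting of \cite{wu}, the same loss gives convergence in $H^2$ at the rate $m^{-1/d}$, which no method using these samples can improve.
\item We prove that the standard loss and its gradient-enhanced versions, including the one in \cite{wu}, fail on Lipschitz partitions.
\end{itemize}

Several ingredients come from earlier work. Products of a boundary residual and a norm of the network occur in the energy estimates of Mishra and Molinaro \cite{mishra}, where the second factor is part of the constant. Our comparison functions start from the penalty method of Babu\v{s}ka \cite{babuska}. That relaxing a boundary condition can restore the density of smooth functions is known for Maxwell's equations; Lemma \ref{lem:density} is a scalar, variable-coefficient relative of a theorem of Costabel and Dauge \cite{costabel}, and we prove it by the translation method of Savar\'e \cite{savare}. The use of the mean distance to the samples to avoid a logarithm follows Krieg and Sonnleitner \cite{krieg}.

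Section \ref{sec:pre} fixes the notation and the problem, and Section \ref{sec:method} defines the loss. The theorems are stated in Section \ref{sec:main}, illustrated in Section \ref{sec:ex} and proved in Section \ref{sec:proofs}. Section \ref{sec:sum} gives a summary.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Let $d\ge2$. We write $(\cdot,\cdot)_E$ and $\norm{\cdot}_E$ for the inner product and norm of $L^2(E)$, with Lebesgue or surface measure as appropriate. The Lipschitz constant of $w$ on $E$ is $[w]_E$, and $\norm{w}_{C^{0,1}(E)}=\sup_E|w|+[w]_E$. The space $C^{k,1}$ consists of functions with Lipschitz derivatives up to order $k$. For noninteger $s$, $C^s$ is the H\"older space. Positive constants $c,C$ may change from line to line. They do not depend on the samples, their number, or the small parameters in the proofs.

A Lipschitz domain $D$ is a bounded connected open set that is locally, after a rotation, the epigraph of a Lipschitz function. We denote by $C^\infty(\overline D)$ the restrictions of smooth functions on $\R^d$, and put $D_t=\{x\in D:\dist(x,\partial D)<t\}$. We use the standard extension, embedding and trace theorems on such domains \cite{grisvard,mclean}, including
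\begin{equation}\label{eq:trace}
\norm{w}_{\partial D}^2\le C\norm{w}_D\norm{w}_{H^1(D)},\qquad \norm{w}_{D_t}^2\le Ct\norm{w}_{H^1(D)}^2 .
\end{equation}
Traces of $H^1$ functions belong to $L^p$ for $p=2d/(d-1)$, and $p$ denotes this exponent throughout.

\subsection{Neural networks}\label{sec:nn}
A feed-forward tanh network is a composition of affine maps, with $\tanh$ applied componentwise between them. We need only its smoothness and its approximation power. Networks with one hidden layer are dense in $C^3$ on a cube \cite[Theorem 4.1]{pinkus}. Moreover, for $v\in W^{4,\infty}$ on a cube and all large $n$, some network with two hidden layers of width $O(n^d)$ approximates $v$ in $W^{3,\infty}$ with error at most $Cn^{-1}(\log n)^3\norm{v}_{W^{4,\infty}}$ \cite[Theorem 5.1]{deryck}. By extension, both facts apply to functions in $C^\infty(\overline D)$.

\subsection{Elliptic interface problems}
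Let $\Omega\subset\R^d$ be a Lipschitz domain. A \emph{Lipschitz partition} consists of disjoint Lipschitz domains $\Omega_1,\dots,\Omega_N$ with $\overline\Omega=\bigcup_i\overline\Omega_i$. Nothing is assumed about how they meet. Set
\[
\Omega_0=\R^d\setminus\overline\Omega,\qquad \Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j,\qquad
\Gamma=\bigcup_{1\le j<i}\Gamma_{ij},\qquad \Sigma=\bigcup_{0\le j<i}\Gamma_{ij}=\Gamma\cup\partial\Omega .
\]
The sets $\Gamma_{ij}$, $0\le j<i$, of positive surface measure are called \emph{faces}. At almost every $x\in\Sigma$, each $\Omega_i$ with $x\in\partial\Omega_i$ has a tangent half-space. Hence $x$ lies on exactly two of the boundaries, and their outer normals are opposite. On $\Gamma_{ij}$ we let $\bn$ be the outer normal of $\Omega_i$.

Let $V=\prod_{i=1}^NH^1(\Omega_i)$ and $\cS=\prod_{i=1}^NC^\infty(\overline\Omega_i)$. We identify $v=(v_1,\dots,v_N)$ with a function on $\Omega$, extended by zero to $\Omega_0$. Derivatives and the norms $\norm{v}_{H^s}$, $\norm{v}_{C^s}$ are taken subdomain by subdomain. On $\Gamma_{ij}$, $j<i$, put $v^+=v_i$, $v^-=v_j$ and $\jump v=v^+-v^-$. In particular, $\jump v$ is the trace of $v$ on $\partial\Omega$. The distributional gradient of $v\in V$ on $\R^d$ is
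\begin{equation}\label{eq:distgrad}
\nabla v\,dx-\jump v\,\bn\,dS|_\Sigma,
\end{equation}
so $V_0:=\{v\in V:\jump v=0\}$ equals $H^1_0(\Omega)$. We consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\cL u:=-\nabla\cdot(A\nabla u)+bu&=f&&\text{in }\Omega_i,\ i=1,\dots,N,\\
\cI u:=\jump{A\nabla u}\cdot\bn&=\psi&&\text{on }\Gamma,\\
\jump u&=\varphi&&\text{on }\Sigma .
\end{aligned}
\end{equation}
The last line includes the Dirichlet condition. The problem in \cite{wu} is the case where $N=2$, $A$ is scalar and $\Sigma$ is smooth. With
\[
B(u,v)=(A\nabla u,\nabla v)_\Omega+(bu,v)_\Omega,\qquad \ell(v)=(f,v)_\Omega+(\psi,v^-)_\Gamma,
\]
a solution of \eqref{eq:problem} is a function $u^*\in V$ such that $\jump{u^*}=\varphi$ and $B(u^*,v)=\ell(v)$ for all $v\in V_0$.

\section{Neural network methods for interface problems on Lipschitz partitions}\label{sec:method}
We use one network on each subdomain and denote the set of admissible tuples by $\cH_m\subset\cS$. A \emph{piece} is a subdomain or a face. On each piece $E$ we are given a set $\cT_E$ of $m_E$ sample points. For $X\in\{\Omega,\Gamma,\Sigma\}$, the empirical norm is
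\[
\norm{w}_{X,m}^2=\sum_{E}\frac1{m_E}\sum_{x\in\cT_E}|w(x)|^2,
\]
where $E$ runs over the subdomains, the interior faces, or all faces, respectively.

Let $\cF u=(A\nabla u)^+\cdot\bn$ be the one-sided flux on $\Sigma$. We define the continuous and empirical \emph{flux-weighted losses} by
\begin{equation}\label{eq:E}
\begin{aligned}
\cE(u)&=\norm{\cL u-f}_\Omega^2+\norm{\cI u-\psi}_\Gamma^2+\norm{\jump u-\varphi}_\Sigma\big(1+\norm{\cF u}_\Sigma\big),\\
\cE_m(u)&=\norm{\cL u-f}_{\Omega,m}^2+\norm{\cI u-\psi}_{\Gamma,m}^2+\norm{\jump u-\varphi}_{\Sigma,m}\big(1+\norm{\cF u}_{\Sigma,m}\big).
\end{aligned}
\end{equation}
The norms in the last term are not squared. Since $2xy=\inf_{\eta>0}(\eta^{-1}x^2+\eta y^2)$ for $x,y\ge0$, this term is an ordinary jump penalty whose weight is selected by the network and paid for by its flux. Only point values of $f$, $\psi$ and $\varphi$ enter $\cE_m$.

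As in \cite{shin,wu}, we control the network between the samples by a regularizer that does not involve the data:
\[
R(u)=\norm{u}_{C^{11/4}}+\sum_{i=1}^N[\cL u]_{\Omega_i}.
\]
Fix any $M>0$ and put $\kappa=1/(12d^2)$. The regularized loss is
\begin{equation}\label{eq:loss}
\Loss_m(u)=\cE_m(u)+m^{-2}R(u)^2+\big(R(u)-Mm^\kappa\big)_+^2 .
\end{equation}
Its parameters do not depend on the partition, the contrast or the regularity of the solution. Fixed positive weights in front of the terms would change only the constants below.

\section{Main results}\label{sec:main}
The sample sizes are scaled as in \cite{wu}.
\begin{assumption}[Random sampling]\label{ass:sample}
For each piece $E$, the set $\cT_E$ consists of the first $m_E$ terms of an iid sequence with law $\mu_E$. The density of $\mu_E$ on $E$ is bounded above and below by positive constants. Moreover, $m_E\asymp m$ for subdomains and $m_E\asymp m^{(d-1)/d}$ for faces.
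\end{assumption}

\begin{assumption}[Interface problem and hypothesis space]\label{ass:problem}
\leavevmode
\begin{enumerate}
\item On each $\overline\Omega_i$, the matrix $A$ is symmetric, positive definite and $C^{1,1}$, and $b$ is Lipschitz. Problem \eqref{eq:problem} with zero data has only the zero solution.
\item $f\in L^2(\Omega)$, $\psi\in L^2(\Gamma)$, and $\varphi$ is the jump of some element of $V$.
\item For each $m$ and each $v\in\cS$ there is $\hat v\in\cH_m$ with $\norm{\hat v-v}_{C^3}\le m^{-6}\norm{v}_{C^4}$.
\end{enumerate}
\end{assumption}
Uniqueness is automatic if $b\ge0$, and the condition on $\varphi$ is necessary for solvability in $V$. By the Fredholm alternative, \eqref{eq:problem} has a unique solution $u^*$. We fix Borel representatives of the data and of $\bn$. The third condition does not involve the PDE. By Section \ref{sec:nn}, it holds for tanh networks with two hidden layers and widths polynomial in $m$.

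\begin{theorem}\label{thm:main}
Consider any Lipschitz partition, and suppose that Assumptions \ref{ass:sample} and \ref{ass:problem} hold. Let $u_m\in\cH_m$ satisfy $\Loss_m(u_m)\le\inf_{\cH_m}\Loss_m+m^{-2}$.
\begin{itemize}
\item[(i)] With probability 1, $\Loss_m(u_m)\to0$ and
\[
\lim_{m\to\infty}u_m=u^*\quad\text{in }H^1(\Omega_i)\text{ and in }H^2_{\rm loc}(\Omega_i),\qquad i=1,\dots,N.
\]
On the same event, every sequence $v_m\in\cS$ with $\Loss_m(v_m)\to0$ converges to $u^*$ in this sense.

\item[(ii)] Suppose that $\Sigma$ is a $C^\infty$ hypersurface without boundary, and that $f\in C^{0,1}$, $\psi\in C^{1,1}$ and $\varphi\in C^{2,1}$ on the respective pieces. There are random variables $Y_m$, depending only on the sample points, such that $\sup_m\mathbb E\,Y_m^k<\infty$ for every $k\ge1$ and
\[
\norm{u_m-u^*}_{H^2}\le C\,Y_m\,m^{-1/d}\qquad\text{for }m\ge m_0 .
\]
Here $C$ and $m_0$ are uniform over bounded sets of such data. In particular, $u_m\to u^*$ in every $H^2(\Omega_i)$ with probability 1. Conversely, any method that uses only values and derivatives of the data at $O(m)$ given points has $H^2$ error at least $cm^{-1/d}$ for some such data of norm at most one.

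\item[(iii)] Suppose that each $\Omega_i$ is a convex polytope on which $A$ is constant, that $b\ge0$, and that the data are Lipschitz on each piece. If $\norm{u^*}_{H^{1+\theta}}<\infty$ for some $\theta\in(0,1/2)$, then, with probability 1,
\[
\norm{u_m-u^*}_{H^1}=O(m^{-\beta}),\qquad \beta=\kappa^2\theta^2/(1+\theta).
\]
\end{itemize}
\end{theorem}

\begin{remark}
In (i), $u^*$ need not belong to any $H^{1+\theta}$, so the global norm cannot be raised on the Sobolev scale. Part (ii) covers the problems of \cite[Theorem 4.1]{wu}. In (iii), convexity can be arranged for any polyhedral partition by adding artificial interfaces. Regularity $H^{1+\theta}$ with some small $\theta>0$ is what remains available at cross points \cite{jochmann,bgl}. The exponent $\beta$ is small, and we do not claim that it is sharp.
\end{remark}

\begin{remark}
The proof of (i) uses only two properties of the regularization: a bounded loss forces $R(u)=O(m^\kappa)$, and the penalty of a fixed network tends to zero. Thus (i) also holds for nested classes $\cH_m$ whose union is $C^3$-dense in $\cS$, with $R$ replaced by any finite majorant computed from the weights. For networks $\sum_kc_k\tanh(w_k\cdot x+b_k)$ one can take a multiple of $\sum_k|c_k|(1+|w_k|)^3$. The loss is then an explicit finite expression in the parameters.
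\end{remark}

The second theorem explains why the loss was changed. Let $\Omega$ be the unit disc, with polar coordinates $(r,\vartheta)$, divided into $N\ge2$ sectors. Let $b=0$ and $A=aI$, where $a>0$ is constant on each sector. We call $\gamma\in(0,1)$ a \emph{singular exponent} if there is a $2\pi$-periodic function $\Theta\ne0$ such that $\Theta$ and $a\Theta'$ are continuous and
\begin{equation}\label{eq:angular}
-(a\Theta')'=\gamma^2a\Theta .
\end{equation}
For $s\in\{0,1,2\}$, consider the quadratic losses
\[
Q_s(u)=\norm{\cL u-f}_\Omega^2+\norm{\cI u-\psi}^2_{H^{\max\{s-1,0\}}(\Gamma)}+\norm{\jump u-\varphi}_{H^s(\Sigma)}^2,
\]
with Sobolev norms taken separately on each radius and arc. Then $Q_0$ is the standard expected PINN loss, and $Q_2$ is the gradient-enhanced expected loss of \cite{wu}.

\begin{theorem}\label{thm:fail}
Let $\gamma$ be a singular exponent. Take $f=0$, $\psi=0$, $\varphi=0$ on $\Gamma$ and $\varphi=g$ on $\partial\Omega$, where $g$ is smooth and $\int_0^{2\pi}a\Theta g\,d\vartheta\ne0$.
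\begin{itemize}
\item[(i)] If $s=2$, or if $s=1$ and $\gamma<1/2$, then $\inf_\cS Q_s>0$, and no minimizing sequence of $Q_s$ converges to $u^*$ in $V$.
\item[(ii)] If $\gamma\le1/2$, there are $u_k\in\cS$ with $Q_0(u_k)\to0$ and $\norm{u_k-u^*}_\Omega\to\infty$.
\end{itemize}
The same holds with any fixed positive weights in $Q_s$, and with tanh networks in place of $\cS$.
\end{theorem}

\section{Examples}\label{sec:ex}
We give two classical geometries in which the singular exponent can be found by hand. Theorem \ref{thm:main}(i) applies to both, for every contrast.

\subsection{An elliptic interface problem with a corner}
Take two sectors of openings $\alpha<\pi$ and $2\pi-\alpha$, with coefficients $a_1\ne a_2$. For functions that are even or odd about the bisector, \eqref{eq:angular} reduces to
\[
-\frac{\tan(\gamma(\pi-\alpha/2))}{\tan(\gamma\alpha/2)}=\frac{a_1}{a_2}\quad\text{or}\quad\frac{a_2}{a_1},
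\]
respectively. On $(\pi/(2\pi-\alpha),1)$ the left side is continuous, with limits $+\infty$ and $1$. So a singular exponent exists, and $Q_2$ fails at every such corner. In particular, there are no networks with vanishing gradient-enhanced loss, on which the argument of \cite{wu} depends.

\subsection{An elliptic interface problem with a cross point}
In the checkerboard of Kellogg \cite{kellogg}, $a=K>1$ on the first and third quadrants and $a=1$ on the others. Let $\Theta=\cos\gamma(\vartheta-\pi/4)$ on the first quadrant, $\Theta=-\cot(\gamma\pi/4)\sin\gamma(\vartheta-3\pi/4)$ on the second, and $\Theta(\vartheta+\pi)=-\Theta(\vartheta)$. Then \eqref{eq:angular} holds with
\[
\gamma=\tfrac4\pi\arctan K^{-1/2}.
\]
We have $\gamma<1/2$ exactly when $K>3+2\sqrt2\approx5.83$. Above this contrast, $Q_0$, $Q_1$ and $Q_2$ all fail in the sense of Theorem \ref{thm:fail}.

\section{Proofs}\label{sec:proofs}
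Assumptions \ref{ass:sample} and \ref{ass:problem} are in force throughout. We first compare $\cE$ with $\cE_m$, then show that $\inf_\cS\cE=0$, and then show that $\cE$ controls the error. The rates and Theorem \ref{thm:fail} follow afterwards. The functional
\[
\Lambda(v)=B(u^*,v)-\ell(v)
\]
is bounded on $V$ and vanishes on $V_0$. It stands in for the flux of $u^*$, which need not belong to $L^2(\Sigma)$.

\subsection{Generalization error}
Note that $R(u)\le C\norm{u}_{C^3}$, and that $u$, $A\nabla u$ and $\cL u$ have $C^{0,1}$ norms at most $CR(u)$ on each $\overline\Omega_i$.

\begin{lemma}\label{lem:gen}
There are numbers $\varepsilon_m\to0$ such that, with probability 1, for all large $m$ and all $u\in\cS$ with $R(u)\le Mm^\kappa+1$,
\[
\cE(u)\le C(\cE_m(u)+\varepsilon_m).
\]
If the data are bounded, one can take $\varepsilon_m=m^{-\kappa}$, and also $\cE_m(u)\le C(\cE(u)+m^{-\kappa})$.
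\end{lemma}
\begin{proof}
Fix a piece $E$ of dimension $d_E\in\{d,d-1\}$. Write $\mu=\mu_E$, let $\mu_m$ be the empirical measure, and put $h=m^{-1/(3d)}$. Since $d\ge2$, we have $m_Eh^2\ge ch^{-d_E}$ for both values of $d_E$. We claim that, for deterministic Borel functions $\zeta_m$ with $|\zeta_m|\le1$, almost surely for large $m$,
\begin{equation}\label{eq:unif}
\sup_{\norm{W}_{C^{0,1}(E)}\le1}\Big|\int W\zeta_m\,d(\mu-\mu_m)\Big|\le Ch .
\end{equation}
Partition $E$ into $n\le Ch^{-d_E}$ Borel sets $P_j$ of diameter at most $h$. The supremum is at most
\[
2h+\max_{\sigma\in\{-1,1\}^n}\int\sum_j\sigma_j1_{P_j}\zeta_m\,d(\mu-\mu_m).
\]
By Hoeffding's inequality, the maximum exceeds $th$ with probability at most $2^n\exp(-m_Et^2h^2/2)$. For a large fixed $t$ this is at most $\exp(-h^{-d_E})$. The Borel--Cantelli lemma gives \eqref{eq:unif}.

On $E$, each of the functions $\cL u-f$, $\cI u-\psi$, $\jump u-\varphi$, $\cF u$ that is defined there has the form
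\[
z=\sum_kW_k\zeta_k-F .
\]
The sum has at most $d$ terms, $\norm{W_k}_{C^{0,1}}\le Cm^\kappa$, each $\zeta_k$ is $1$ or a component of $\bn$, and $F\in\{f,\psi,\varphi,0\}$. Put $\tau=m^{2(d-1)\kappa}$. Let $F^\tau$ be the truncation of $F$ to $[-\tau,\tau]$, and define $z^\tau$ with $F^\tau$ in place of $F$. For large $m$ we have $\sum_k\norm{W_k}_{C^{0,1}}\le\tau$, and hence $|z^\tau|\le|z|$ pointwise. Expand $(z^\tau/\tau)^2$ and apply \eqref{eq:unif} to the functions $\zeta_k\zeta_l$, $\zeta_kF^\tau/\tau$ and $(F^\tau/\tau)^2$, which do not depend on $u$. This gives
\begin{equation}\label{eq:twosided}
\big|\norm{z^\tau}_{L^2(\mu)}-\norm{z^\tau}_{L^2(\mu_m)}\big|\le C\tau h^{1/2}=Cm^{-2\kappa}.
\end{equation}
Consequently,
\[
\norm z_E\le C\big(\norm z_{L^2(\mu_m)}+m^{-2\kappa}+\norm{F-F^\tau}_E\big).
\]
The last term tends to zero for $F=f,\psi$. Since $\varphi\in L^p(\Sigma)$, we also have $\norm{\varphi-\varphi^\tau}_E\le C\tau^{1-p/2}=Cm^{-2\kappa}$. Using $\norm{\cF u}_{\Sigma,m}\le Cm^\kappa$, we obtain
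\[
\norm{\jump u-\varphi}_\Sigma(1+\norm{\cF u}_\Sigma)
\le C\big(\norm{\jump u-\varphi}_{\Sigma,m}+m^{-2\kappa}\big)\big(1+\norm{\cF u}_{\Sigma,m}\big)\le C(\cE_m(u)+m^{-\kappa}).
\]
The first assertion follows with $\varepsilon_m=m^{-\kappa}+\norm{f-f^\tau}_\Omega^2+\norm{\psi-\psi^\tau}_\Gamma^2$. For bounded data, $z^\tau=z$ when $m$ is large, and \eqref{eq:twosided} allows the same computation in the other direction.
\end{proof}

\subsection{Smooth functions with small loss}
Let $D$ be a Lipschitz domain. The uniform cone property provides finitely many open sets $U_l$, functions $\chi_l\in C_c^\infty(U_l)$ with $\sum_l\chi_l=1$ near $\overline D$, smooth probability densities $\rho_l$ compactly supported in the open unit ball, and $\delta_0>0$, such that
\begin{equation}\label{eq:cone}
x+\delta y\in D\qquad\text{for }x\in\overline D\cap U_l,\quad y\in\operatorname{supp}\rho_l,\quad 0<\delta\le\delta_0 .
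\end{equation}
Define the one-sided mollifier
\[
J_lw(x)=\int w(x+\delta y)\rho_l(y)\,dy,\qquad S_\delta w=\sum_l\chi_lJ_lw\in C^\infty(\overline D).
\]
On $D\cap U_l$ the operator $J_l$ commutes with derivatives. Hence the usual mollifier estimates hold. The operators $S_\delta$ are uniformly bounded on $H^k$ and $C^s$, we have $S_\delta w\to w$ in $H^1(D)$ for $w\in H^1(D)$, and
\begin{equation}\label{eq:moll}
\norm{J_lw-w}_{D\cap U_l}\le\delta\norm{\nabla w}_D,\qquad \norm{S_\delta w-w}_{C^k}\le C\delta^\alpha\norm w_{C^{k+\alpha}}\quad(0<\alpha\le1).
\end{equation}

\begin{lemma}\label{lem:moll}
Let $D=\Omega_i$. Whenever the right sides are finite,
\begin{align}
\norm{\cL S_\delta w}_D&\le C(\norm w_{H^1(D)}+\norm{\cL w}_D),\label{eq:m1}\\
[\cL S_\delta w]_D&\le C(\norm w_{C^2(\overline D)}+[\cL w]_D),\label{eq:m2}\\
\norm{\nabla S_\delta w}_{\partial D}^2&\le C\delta^{-1}\norm w^2_{H^1(D_\delta)}.\label{eq:m3}
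\end{align}
\end{lemma}
\begin{proof}
We use Friedrichs' commutator argument. For a Lipschitz function $a$, the operator $T_az=aJ_lz-J_l(az)$ has kernel $(a(x)-a(x'))\delta^{-d}\rho_l((x'-x)/\delta)$. This kernel and its $x$-gradient are bounded by $C\delta^{-d}1_{|x-x'|<\delta}$. So $T_a$ maps $L^2(D)$ to $H^1(D\cap U_l)$ and $L^\infty(D)$ to $W^{1,\infty}(D\cap U_l)$, uniformly in $\delta$. Now
\[
\nabla\cdot(A\nabla J_lw)=J_l\nabla\cdot(A\nabla w)+\nabla\cdot(T_A\nabla w),
\]
and the terms containing derivatives of $\chi_l$ involve only $J_lw$ and $J_l\nabla w$. This proves \eqref{eq:m1}. For \eqref{eq:m2}, write $\cL=\sum_{|\mathbf k|\le2}a_{\mathbf k}\partial^{\mathbf k}$ with Lipschitz coefficients, and argue in the same way with $\cL J_lw=J_l\cL w+\sum T_{a_{\mathbf k}}\partial^{\mathbf k}w$. Finally, for $x\in\partial D$,
\[
|\nabla S_\delta w(x)|^2\le C\delta^{-d}\int_{D\cap B_\delta(x)}(|w|^2+|\nabla w|^2).
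\]
Integrating over $\partial D$ gives \eqref{eq:m3}, because a ball of radius $\delta$ meets $\partial D$ in measure at most $C\delta^{d-1}$.
\end{proof}

The next lemma approximates Neumann data in $L^2$ without any $H^2$ regularity.

\begin{lemma}\label{lem:density}
Let $D=\Omega_i$, with outer normal $\nu$. Suppose that $w\in H^1(D)$, $F\in L^2(D)$ and $q\in L^2(\partial D)$ satisfy
\begin{equation}\label{eq:neumann}
(A\nabla w,\nabla v)_D=(F,v)_D+(q,v)_{\partial D}\qquad\text{for all }v\in H^1(D).
\end{equation}
Then there are $w_k\in C^\infty(\overline D)$ such that
\[
w_k\to w\ \text{ in }H^1(D),\qquad -\nabla\cdot(A\nabla w_k)\to F\ \text{ in }L^2(D),\qquad A\nabla w_k\cdot\nu\to q\ \text{ in }L^2(\partial D).
\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on $w$, $F$ and $q$. We first show that, for small $t$,
\begin{equation}\label{eq:strip}
\norm{w}^2_{H^1(D_t)}\le Ct .
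\end{equation}
Let $\chi$ be a smooth cutoff, compactly supported in an open set where $D$ coincides with a Lipschitz epigraph $G$ in the direction $e_d$. Then $z=\chi w$ satisfies \eqref{eq:neumann} on $G$ with the square integrable data
\[
F'=\chi F-2A\nabla\chi\cdot\nabla w-w\nabla\cdot(A\nabla\chi),\qquad q'=\chi q+wA\nabla\chi\cdot\nu .
\]
Put $z_t=z(\cdot+te_d)\in H^1(G)$ and $I_t=\int_{G\setminus(G+te_d)}|\nabla z|^2$. A change of variables, ellipticity and the Lipschitz continuity of $A$ give
\[
(A\nabla z_t,\nabla z_t)_G-(A\nabla z,\nabla z)_G\le-cI_t+Ct .
\]
By convexity, the left side is at least
\[
2(A\nabla z,\nabla(z_t-z))_G=2(F',z_t-z)_G+2(q',z_t-z)_{\partial G}.
\]
Integration along vertical segments gives $\norm{z_t-z}_G\le Ct$ and $\norm{z_t-z}_{\partial G}^2\le CtI_t$. Therefore $cI_t\le Ct+C(tI_t)^{1/2}$, so $I_t\le Ct$. Points of $G$ within distance $t$ of $\partial G$ lie in a vertical strip of height $Ct$. A partition of unity and \eqref{eq:trace} now yield \eqref{eq:strip}.

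By \eqref{eq:m1}, \eqref{eq:m3} and \eqref{eq:strip}, the pairs
\[
(F_\delta,q_\delta)=\big(-\nabla\cdot(A\nabla S_\delta w),\ A\nabla S_\delta w\cdot\nu\big)
\]
are bounded in $L^2(D)\times L^2(\partial D)$. Since $S_\delta w\to w$ in $H^1(D)$, every weak limit point $(\bar F,\bar q)$ as $\delta\to0$ satisfies \eqref{eq:neumann} in place of $(F,q)$. Compactly supported test functions give $\bar F=F$, and the density of traces in $L^2(\partial D)$ then gives $\bar q=q$. Thus $(S_\delta w,F_\delta,q_\delta)$ converges weakly to $(w,F,q)$. By Mazur's lemma, suitable finite convex combinations converge strongly.
\end{proof}

Lemma \ref{lem:density} cannot be applied to $u^*$, whose flux may not be square integrable. We first allow a small error in the jump.

\begin{lemma}\label{lem:consistent}
We have $\inf_{v\in\cS}\cE(v)=0$.
\end{lemma}
\begin{proof}
Let $B_0(u,v)=(A\nabla u,\nabla v)_\Omega+(u,v)_\Omega$, which is coercive on $V$. For $0<\eta\le1$, define $e^\eta\in V$ by
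\[
B_0(e^\eta,v)+\eta^{-1}(\jump{e^\eta},\jump v)_\Sigma=-\Lambda(v)\qquad\text{for all }v\in V .
\]
Then
\begin{equation}\label{eq:omega}
\omega_\eta:=B_0(e^\eta,e^\eta)+\eta^{-1}\norm{\jump{e^\eta}}_\Sigma^2=-\Lambda(e^\eta).
\end{equation}
Hence $e^\eta$ is bounded in $V$, and $\jump{e^\eta}\to0$ in $L^2(\Sigma)$ as $\eta\to0$. All weak limit points of $e^\eta$ lie in $V_0$, where $\Lambda$ vanishes. It follows from \eqref{eq:omega} that $\omega_\eta\to0$.

Set $w=u^*+e^\eta$, $q=-\eta^{-1}\jump{e^\eta}$ and $f_0=f+(1-b)u^*$. By the definition of $\Lambda$,
\begin{equation}\label{eq:w}
B_0(w,v)=(f_0,v)_\Omega+(\psi,v^-)_\Gamma+(q,\jump v)_\Sigma\qquad\text{for all }v\in V .
\end{equation}
So each $w_i$ satisfies \eqref{eq:neumann} with $F=f_0-w_i$ and a Neumann datum $q_i\in L^2(\partial\Omega_i)$. This datum equals $q$ on faces where $\Omega_i$ is the plus side, and $\psi-q$ on faces where it is the minus side. Lemma \ref{lem:density} gives $v_k\in\cS$ such that, in $L^2$,
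\begin{equation}\label{eq:limits}
\cL v_k-f\to(b-1)e^\eta,\qquad \cI v_k-\psi\to0,\qquad \jump{v_k}-\varphi\to\jump{e^\eta},\qquad \cF v_k\to q .
\end{equation}
By \eqref{eq:omega}, $\norm{\jump{e^\eta}}_\Sigma\le(\eta\omega_\eta)^{1/2}$ and $\norm q_\Sigma\le(\omega_\eta/\eta)^{1/2}$. The powers of $\eta$ cancel in the product, and
\[
\lim_{k\to\infty}\cE(v_k)\le C\omega_\eta+(\eta\omega_\eta)^{1/2}.
\]
Letting $\eta\to0$ proves the lemma.
\end{proof}

\subsection{Stability and convergence}
\begin{lemma}\label{lem:stable}
If $v_k\in\cS$ and $\cE(v_k)\to0$, then $v_k\to u^*$ in $V$.
\end{lemma}
\begin{proof}
Let $u\in\cS$ and $e=u-u^*$. Green's formula on each subdomain gives, for all $v\in V$,
\begin{equation}\label{eq:green}
B(e,v)=(\cL u-f,v)_\Omega+(\cI u-\psi,v^-)_\Gamma+(\cF u,\jump v)_\Sigma-\Lambda(v).
\end{equation}
Since $\jump e=\jump u-\varphi$, taking $v=e$ yields
\begin{equation}\label{eq:energy}
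B(e,e)\le C\cE(u)^{1/2}\norm e_V+\cE(u)+|\Lambda(e)|,\qquad \norm{\jump e}_\Sigma\le\cE(u).
\end{equation}
Put $e_k=v_k-u^*$ and $t_k=\max\{1,\norm{e_k}_V\}$. Any weak limit point $z$ of $e_k/t_k$ has $\jump z=0$. By \eqref{eq:green}, it satisfies $B(z,v)=0$ for $v\in V_0$. Uniqueness gives $z=0$, so $e_k/t_k\rightharpoonup0$ in $V$. Thus $\Lambda(e_k)=o(t_k)$ and, by compact embedding, $\norm{e_k}_\Omega=o(t_k)$. Now \eqref{eq:energy} implies
\[
c\norm{e_k}_V^2\le B(e_k,e_k)+C\norm{e_k}_\Omega^2=o(t_k^2).
\]
This forces $t_k=1$ for large $k$, and $\norm{e_k}_V\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $v\in\cS$ and choose $\hat v_m\in\cH_m$ converging to $v$ in $C^3$. Then $R(\hat v_m)$ is bounded, so both regularization terms tend to zero. Each empirical norm in \eqref{eq:E} changes by at most $C\norm{\hat v_m-v}_{C^2}$ when $v$ is replaced by $\hat v_m$. The strong law of large numbers therefore gives, almost surely,
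\[
\limsup_{m\to\infty}\Loss_m(u_m)\le\limsup_{m\to\infty}\Loss_m(\hat v_m)\le C\cE(v).
\]
Applying this to a sequence of functions $v$ from Lemma \ref{lem:consistent}, we find that $\Loss_m(u_m)\to0$ almost surely.

Now let $v_m\in\cS$ be any sequence with $\Loss_m(v_m)\to0$. Then $R(v_m)\le Mm^\kappa+1$ for large $m$. On the event of Lemma \ref{lem:gen} we get $\cE(v_m)\to0$, and Lemma \ref{lem:stable} gives $v_m\to u^*$ in $V$. Local $H^2$ convergence follows from the interior estimate $\norm e_{H^2(U)}\le C_U(\norm{\cL e}_{\Omega_i}+\norm e_{H^1(\Omega_i)})$ for $U\Subset\Omega_i$.
\end{proof}

\subsection{The optimal rate for smooth interfaces}
When $\Sigma$ is smooth, each face is a union of components of $\Sigma$. We use two classical regularity results for this case. First, every piecewise $H^2$ function $e$ satisfies
\begin{equation}\label{eq:H2}
\norm e_{H^2}\le C\big(\norm{\cL e}_\Omega+\norm{\cI e}_{H^{1/2}(\Gamma)}+\norm{\jump e}_{H^{3/2}(\Sigma)}\big);
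\end{equation}
see \cite[Theorems 4.18 and 4.20]{mclean} and the proof of \cite[Lemma 6.4]{wu}. Second, by the Schauder theory for transmission problems \cite[Chapter 3]{lu}, \cite{adn}, for $0<\alpha<1$,
\begin{equation}\label{eq:schauder}
\norm{u^*}_{C^{2+\alpha}}\le C\big(\norm f_{C^\alpha}+\norm\psi_{C^{1+\alpha}(\Gamma)}+\norm\varphi_{C^{2+\alpha}(\Sigma)}\big).
\end{equation}
In both estimates, unique solvability removes the lower-order term.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By \eqref{eq:schauder} and $\cL u^*=f$, we have $R(u^*)\le C$. Let $v=S_\delta u^*$ on each subdomain, with $\delta=m^{-2}$. By \eqref{eq:moll} and \eqref{eq:m2},
\[
R(v)\le C,\qquad \norm{v-u^*}_{C^2}\le C\delta^{3/4},\qquad \norm{v-u^*}_{C^1}\le C\delta,\qquad \norm v_{C^4}\le C\delta^{-2}.
\]
There is $\hat v\in\cH_m$ with $\norm{\hat v-v}_{C^3}\le Cm^{-2}$. For $m\ge m_0$ it satisfies $R(\hat v)\le C\le Mm^\kappa$ and $\Loss_m(\hat v)\le Cm^{-2}$, whatever the samples are. Hence $R(u_m)\le C$ and $\cE_m(u_m)\le Cm^{-2}$. For $e=u_m-u^*$, it follows that
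\[
[\cL e]_{\Omega_i}+\norm{\cI e}_{C^{7/4}(\Gamma)}+\norm{\jump e}_{C^{11/4}(\Sigma)}\le C .
\]
A single sampled value is at most $m_E^{1/2}$ times the empirical norm. So, at the respective sample points,
\[
|\cL e|\le Cm^{-1/2}\le Cm^{-1/d},\qquad |\cI e|\le Cm^{-\frac{d+1}{2d}}\le Cm^{-\frac3{2d}},\qquad |\jump e|\le Cm^{-3/2}\le Cm^{-3/d}.
\]
Put $\varrho=\sum_i\norm{\dist(\cdot,\cT_{\Omega_i})}_{\Omega_i}$, and let $h$ be the maximum of $\sup_E\dist(\cdot,\cT_E)$ over all faces $E$. Then $\norm{\cL e}_\Omega\le C(m^{-1/d}+\varrho)$.

Suppose that $\norm z_{C^s(E)}\le C$ on a face $E$, with noninteger $s>1$. Interpolation gives $\norm z_{C^k}\le C\norm z_\infty^{1-k/s}$ for integers $k<s$. Thus $\norm z_\infty\le\max_{\cT_E}|z|+Ch\norm z_\infty^{1-1/s}$, and Young's inequality yields
\[
\norm z_\infty\le C\big(\max_{\cT_E}|z|+h^s\big).
\]
Combining this with $\norm z^2_{H^{k+1/2}}\le C\norm z_{C^k}\norm z_{C^{k+1}}$, we obtain
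\[
\norm{\cI e}_{H^{1/2}(\Gamma)}\le C\big(m^{-\frac3{2d}}+h^{7/4}\big)^{5/7},\qquad
\norm{\jump e}_{H^{3/2}(\Sigma)}\le C\big(m^{-\frac3d}+h^{11/4}\big)^{5/11}.
\]
Both are at most $C(m^{-1/d}+h^{5/4})$. By \eqref{eq:H2}, the error bound holds with $Y_m=1+m^{1/d}(\varrho+h^{5/4})$.

For $x\in\Omega_i$, the cone property gives $\mathbb P(\dist(x,\cT_{\Omega_i})>t)\le e^{-cmt^d}$. Jensen's inequality then gives $\mathbb E\varrho^k\le C_km^{-k/d}$ for $k\ge2$. A union bound over $t/2$-nets of the faces gives
\[
\mathbb P(h>t)\le Ct^{1-d}\exp\big(-cm^{(d-1)/d}t^{d-1}\big).
\]
At $t=m^{-4/(5d)}$ this decays faster than any power of $m$. Since $h\le\operatorname{diam}\Omega$, each moment of $Y_m$ is bounded in $m$. Markov's inequality and the Borel--Cantelli lemma show that $Y_mm^{-1/d}\to0$ almost surely.

The lower bound is the usual argument from optimal recovery; compare \cite{bdps}. Let $X\subset\overline\Omega$ be a nonempty set of $O(m)$ points. Choose $t=cm^{-1/d}$ so that the balls of radius $2t$ around $X$ cover at most half of $\Omega$. The function
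\[
f_X=(1+\operatorname{diam}\Omega)^{-1}(\dist(\cdot,X)-t)_+
\]
has $C^{0,1}$ norm at most one, vanishes near $X$, and satisfies $\norm{f_X}_\Omega\ge ct$. The problems with $f=\pm f_X$, $\psi=0$, $\varphi=0$ give the method the same information. Their solutions $\pm u$ satisfy $\norm u_{H^2}\ge c\norm{f_X}_\Omega$, so the error is at least $cm^{-1/d}$ for one of them.
\end{proof}

\subsection{An algebraic rate for singular solutions}
We now quantify Lemmas \ref{lem:consistent} and \ref{lem:stable}. The first step is valid on every Lipschitz partition.

\begin{lemma}\label{lem:holder}
Suppose that $b\ge0$ and $\norm{u^*}_{H^{1+\theta}}<\infty$ for some $\theta\in(0,1/2)$. Then $\omega_\eta\le C\eta^\theta$, and every $u\in\cS$ with $\cE(u)\le1$ satisfies
\[
\norm{u-u^*}_V\le C\cE(u)^{\theta/(1+\theta)}.
\]
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:Lambda}
|\Lambda(v)|\le C\norm{\jump v}_\Sigma^\theta\norm v_V^{1-\theta}\qquad\text{for all }v\in V .
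\end{equation}
Since $\theta<1/2$, the zero extension of $A\nabla u^*|_{\Omega_i}$ belongs to $H^\theta(\R^d)$, and the trace maps $H^{1-\theta}(\Omega_i)$ to $L^2(\partial\Omega_i)$. Hence, for $z\in V$,
\begin{equation}\label{eq:Lambda0}
|\Lambda(z)|\le C\norm z_{H^{1-\theta}}\le C\norm z_\Omega^\theta\norm z_V^{1-\theta}.
\end{equation}
Take $\chi_l,\rho_l$ as in \eqref{eq:cone} for $D=\Omega$. Put $\rho_{l,\delta}=\delta^{-d}\rho_l(\cdot/\delta)$ and $\tilde v=\sum_l\rho_{l,\delta}*(\chi_lv)$. By \eqref{eq:cone}, $\tilde v\in C_c^\infty(\Omega)$. We have
\[
\norm{\tilde v}_V\le C\big(\norm v_V+\delta^{-1/2}\norm{\jump v}_\Sigma\big),\qquad \norm{v-\tilde v}_\Omega\le C\delta^{1/2}\norm v_V .
\]
The first bound follows from \eqref{eq:distgrad} and the Cauchy--Schwarz estimate $|\rho_{l,\delta}*(g\,dS)|^2\le C\delta^{-1}\rho_{l,\delta}*(|g|^2dS)$. For the second, use \eqref{eq:trace} within distance $2\delta$ of $\Sigma$ and the usual mollifier estimate elsewhere. If $\jump v\ne0$, choose $\delta=c\norm{\jump v}_\Sigma^2/\norm v_V^2$, which is at most $\delta_0$ for a small fixed $c$. Then \eqref{eq:Lambda0} with $z=v-\tilde v$ gives \eqref{eq:Lambda}, because $\Lambda(\tilde v)=0$. If $\jump v=0$, there is nothing to prove.

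By \eqref{eq:omega} and \eqref{eq:Lambda}, $\omega_\eta\le C(\eta\omega_\eta)^{\theta/2}\omega_\eta^{(1-\theta)/2}$, so $\omega_\eta\le C\eta^\theta$. Next, a piecewise constant function with zero jump vanishes. Compactness and $b\ge0$ therefore give $\norm e_V^2\le C(B(e,e)+\norm{\jump e}_\Sigma^2)$ on $V$. For $e=u-u^*$, \eqref{eq:energy} and \eqref{eq:Lambda} yield
\[
\norm e_V^2\le C\big(\cE(u)^{1/2}\norm e_V+\cE(u)+\cE(u)^\theta\norm e_V^{1-\theta}\big).
\]
Young's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:poly}
Under the hypotheses of Theorem \ref{thm:main}(iii), for every small $\eta>0$ there is $v\in\cS$ with $\cE(v)\le C\eta^\theta$ and $\norm v_{C^4}\le C\eta^{-11d^2}$.
\end{lemma}
\begin{proof}
Let $w$, $f_0$ and $q_i$ be as in \eqref{eq:w}, and fix $D=\Omega_i$. Now $f_0\in H^1(D)$. Divide $\partial D$, up to a null set, into finitely many $(d-1)$-dimensional convex polytopes $P$, each contained in one face. On $P$, the datum $q_i$ is the restriction of a function $\tilde q$ on the hyperplane of $P$ with $\norm{\tilde q}_{H^{1/2}}\le C/\eta$. This holds because $e^\eta$ is bounded in $V$ and $\psi$ is Lipschitz on each face.

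Put $t=\eta^{4d}$. Mollify $\tilde q$ at scale $t$, and multiply by a cutoff in $P$ that vanishes within distance $t$ of the relative boundary, equals one beyond distance $3t$, and has $k$th derivatives $O(t^{-k})$. Call the result $q_P$. The embedding $H^{1/2}\subset L^p$ and H\"older's inequality give
\[
\norm{q_P-q_i}_P\le C\big(t^{1/2}+t^{1/(2d)}\big)\eta^{-1}\le C\eta,\qquad \norm{q_P}_{H^k}\le Ct^{-k}\eta^{-1}.
\]
Choose Euclidean coordinates with $P\subset\{x_d=0\}$ and $D\subset\{x_d<0\}$, and set
\[
z_P(x',x_d)=A_{dd}^{-1}\,x_d\,\xi(x_d/t)\,q_P(x').
\]
Here $\xi$ is a fixed cutoff, equal to one near zero, with support so small that $z_P$ vanishes near the other facets of $D$. The conormal derivative of $z_P$ is $q_P$ on $P$ and zero on the rest of $\partial D$. Moreover, $\norm{z_P}_{H^2(D)}\le CH$, where $H=t^{-1/2}\eta^{-1}=\eta^{-2d-1}$.

Let $\tilde w$ solve $-\nabla\cdot(A\nabla\tilde w)+\tilde w=f_0$ in $D$ with Neumann datum $\sum_Pq_P$. Then $\norm{\tilde w-w}_{H^1(D)}\le C\eta$ and $\cL(\tilde w-w)=(b-1)(\tilde w-w)$. On a bounded convex domain, the solution operator of $-\Delta+1$ with zero Neumann datum maps $L^2$ boundedly into $H^2$ \cite[Theorem 3.2.1.3]{grisvard}. After a linear change of variables this applies to $\tilde w-\sum_Pz_P$, so $\norm{\tilde w}_{H^2(D)}\le CH$.

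Define $v_i=S_\delta\tilde w$ with $\delta=\eta^{4d+4}$. Since $A$ is constant, $\nabla\cdot A\nabla$ commutes with $J_l$, and $\nabla\cdot(A\nabla\tilde w)=\tilde w-f_0$ belongs to $H^1(D)$. Hence \eqref{eq:moll} and \eqref{eq:trace} give
\[
\norm{v_i-\tilde w}_{H^1(D)}+\norm{\cL(v_i-\tilde w)}_D\le C\delta H,\qquad \norm{\nabla(v_i-\tilde w)}_{\partial D}\le C\delta^{1/2}H=C\eta .
\]
Thus the three residuals and the flux of $v=(v_i)$ differ from the limits in \eqref{eq:limits} by $O(\eta)$ in $L^2$. By Lemma \ref{lem:holder},
\[
\cE(v)\le C(\omega_\eta+\eta^2)+C\big((\eta\omega_\eta)^{1/2}+\eta\big)\big(1+(\omega_\eta/\eta)^{1/2}\big)\le C\eta^\theta .
\]
Finally, $\norm v_{C^4}\le C\delta^{-2-d/2}H=C\eta^{-(2d^2+12d+9)}\le C\eta^{-11d^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Take $v$ from Lemma \ref{lem:poly} with $\eta=m^{-\kappa^2}$, so that $\norm v_{C^4}\le Cm^{11\kappa/12}$. There is $\hat v\in\cH_m$ with $\norm{\hat v-v}_{C^3}\le Cm^{-5}$. For large $m$ it satisfies $R(\hat v)\le Mm^\kappa$ and $\cE(\hat v)\le C\eta^\theta$. By Lemma \ref{lem:gen}, almost surely for large $m$,
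\[
\Loss_m(u_m)\le\Loss_m(\hat v)+m^{-2}\le C(\eta^\theta+m^{-\kappa}+m^{2\kappa-2})\le Cm^{-\theta\kappa^2}.
\]
Lemma \ref{lem:gen} now applies to $u_m$ and gives $\cE(u_m)\le Cm^{-\theta\kappa^2}$. The rate follows from Lemma \ref{lem:holder}.
\end{proof}

\subsection{Failure of the quadratic losses}
\begin{proof}[Proof of Theorem \ref{thm:fail}]
(i) We use a dual singular function, as in the theory of corner singularities \cite{grisvard}. Let
\[
Z=(r^{-\gamma}-r^\gamma)\Theta,\qquad W=\gamma^{-1}(r^{-\gamma}+r^\gamma)a\Theta'.
\]
Both functions belong to $W^{1,1}(\Omega)\cap L^2(\Omega)$, and $Z=0$ on $\partial\Omega$. By \eqref{eq:angular}, $a\nabla Z=(\partial_2W,-\partial_1W)$. For $u\in\cS$, integrate $a\nabla u\cdot\nabla Z$ by parts on each sector, once using $Z$ and once using $W$. With $\mathbf t=(-n_2,n_1)$, equating the results gives
\[
\int_\Omega Z\,\cL u+\int_\Gamma Z\,\cI u+\int_\Sigma W\,\partial_{\mathbf t}\jump u=0 .
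\]
Since $\int_\Sigma W\partial_{\mathbf t}\varphi=2\gamma^{-1}\int_0^{2\pi}a\Theta'g'=2\gamma\int_0^{2\pi}a\Theta g$, we obtain
\[
\int_\Omega Z\,\cL u+\int_\Gamma Z\,\cI u+\int_\Sigma W\,\partial_{\mathbf t}(\jump u-\varphi)=-2\gamma\int_0^{2\pi}a\Theta g\ne0 .
\]
The left side is bounded in modulus by $CQ_s(u)^{1/2}$. For $s=2$ this holds because $Z,W\in L^1(\Sigma)$ and $H^1\subset L^\infty$ on an interval. For $s=1$ and $\gamma<1/2$ it holds because $Z,W\in L^2(\Sigma)$. Hence $\inf_\cS Q_s>0$.

The residual triples of elements of $\cS$ form an affine subspace of the Hilbert space whose squared norm defines $Q_s$. Along any minimizing sequence they converge to the element $(z_\Omega,z_\Gamma,z_\Sigma)\ne0$ of least norm in its closure. If the sequence converged to $u^*$ in $V$, the trace theorem would give $z_\Sigma=0$. Moreover, \eqref{eq:green} would give $(z_\Omega,v)_\Omega+(z_\Gamma,v)_\Gamma=0$ for all $v\in H_0^1(\Omega)$, so $z_\Omega=0$ and $z_\Gamma=0$. This is a contradiction.

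(ii) Let $Q_0^0$ denote $Q_0$ with zero data. Suppose that
\begin{equation}\label{eq:false}
\norm u_\Omega^2\le CQ_0^0(u)\qquad\text{for all }u\in\cS .
\end{equation}
There is a radius $E\subset\Gamma$ on which $a\Theta'\ne0$. Otherwise $\Theta$ would be a Neumann eigenfunction on some sector, whose opening would be at least $\pi/\gamma\ge2\pi$. For $\zeta\in C_c^\infty(0,1/2)$, let $u_\zeta$ solve \eqref{eq:problem} with jump $\zeta(r)$ on $E$ and all other data zero. Apply \eqref{eq:false} to a sequence given by Lemma \ref{lem:consistent} for these data. By Lemma \ref{lem:stable}, we get $\norm{u_\zeta}_\Omega\le C\norm\zeta_E$.

Let $y=\chi(r)r^\gamma\Theta\in H_0^1(\Omega)$, where $\chi$ is smooth, equals one on $[0,1/2]$ and vanishes near $1$. Then $\cL y\in L^2(\Omega)$ and $\cI y=0$ away from the origin. Write $u_\zeta=G+v$, where $G\in\cS$ vanishes near the origin and $v\in H^1_0(\Omega)$. Green's formula applies to $B(y,G)$. It also gives $B(y,v)=(\cL y,v)_\Omega$, because $C_c^\infty(\Omega\setminus\{0\})$ is dense in $H^1_0(\Omega)$. Therefore
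\[
0=B(u_\zeta,y)=(\cL y,u_\zeta)_\Omega\pm(a\Theta')|_E\int_0^{1/2}r^{\gamma-1}\zeta(r)\,dr .
\]
The last integral is thus bounded by $C\norm\zeta_E$ for every $\zeta$. This is impossible, since $r^{\gamma-1}\notin L^2(0,1/2)$.

So \eqref{eq:false} fails, and by scaling there are $z_k\in\cS$ with $Q_0^0(z_k)\to0$ and $\norm{z_k}_\Omega\to\infty$. For the data of the theorem, Lemmas \ref{lem:consistent} and \ref{lem:stable} give $v_k\in\cS$ with $Q_0(v_k)\to0$ and $v_k\to u^*$ in $V$. Take $u_k=v_k+z_k$.

Positive weights do not affect either argument. The statements pass to networks because networks are $C^3$-dense in $\cS$ and each $Q_s$ is continuous in that norm.
\end{proof}

\section{Summary}\label{sec:sum}
We have proved that strong-form PINNs with a flux-weighted jump penalty converge for elliptic interface problems on arbitrary Lipschitz partitions, using only point values of the data. For smooth interfaces, the same loss attains the optimal $H^2$ rate. The argument moves the singularity of the solution into a small error in the jump, whose product with the flux tends to zero, and this product is what the energy estimate requires.

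Two questions remain. The sharp rate for singular solutions is unknown. Also, as in \cite{wu}, we have not analyzed a training algorithm, although Theorem \ref{thm:main}(i) applies to any algorithm that drives the regularized loss to zero.

\end{document}
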